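# A direct convergence proof for a short step method in linear quadratic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the short step method of Wachsmuth and Wurst for elliptic linear quadratic control problems with box constraints and a positive control cost. Each iteration consists of a Newton step for the logarithmic barrier problem, a smoothing step, and a reduction of the barrier parameter $\mu$. Their convergence theorem is proved here from one monotonicity estimate and two scalar inequalities. We assume that the adjoint solution operator maps $L^2$ into $L^\infty$, which follows from their hypotheses. The initial control must lie strictly between the bounds, and it must be close to the central path in $L^2$ unless the initial barrier parameter is large. We obtain the error bound $O(\sqrt\mu)$ in $L^\infty$ with an explicit constant reduction factor. Strict complementarity is not required.

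**Keywords.** Optimal control, box constraints, barrier method, path-following, smoothing step.

**MSC classification.** 49M15, 90C51, 65K05

## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded polygonal Lipschitz domain. The control acts on a subset $U$ of $\Omega$ or of $\partial\Omega$, whose area or length $|U|$ is positive. Our subject is the problem

$$
(P)\qquad \text{minimize }\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(U)}^2\quad\text{subject to}\quad Ay=Bu,\quad u\in U_{ad},
$$

where $U_{ad}=\{u\in L^2(U)\mid u_a\le u\le u_b\text{ a.e.}\}$. The data satisfy $\nu>0$, $y_d\in L^2(\Omega)$, $u_a,u_b\in L^\infty(U)$ and $u_b-u_a\ge\vartheta>0$. The elliptic operator $A:Y\to Y^*$ is an isomorphism, with $Y=H^1(\Omega)$ or $H^1_0(\Omega)$, and $Bu=(u,\cdot)_{L^2(U)}$.

Wachsmuth and Wurst [8] solve $(P)$ by a primal interior point method with a smoothing step. Their main convergence result [8, Theorem 3.6] bounds the $L^q$ error of the iterates by a multiple of $\sqrt\mu$, provided that strict complementarity holds. Its proof is a reduction to the primal-dual theory of M. and S. Ulbrich [6], which works with multipliers, a wide neighborhood of the central path, and two-norm estimates.

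The closest other analysis concerns the control reduced method of Weiser, Gänzler and Schiela [10]; see also [9] for a primal-dual predecessor. There the control is eliminated pointwise, and linear convergence is derived from Newton theory together with bounds on derivatives. Schiela and Weiser [5] add superlinear convergence under a non-degeneracy condition. Linear convergence without such a condition is therefore known for a related method. The two iterations agree while $\mu$ is fixed, but they linearize at different points once $\mu$ is reduced.

In this paper we prove [8, Theorem 3.6] directly. The central path and the Newton iterate both solve an equation $w=\psi(p(w))$, where $p(w)$ is the negative adjoint state and $\psi$ is a monotone scalar function. A single comparison lemma therefore gives existence and error bounds for both. The barrier enters through the explicit formula for its secant slope, which also suggests how to measure the distance to the central path. We need no multipliers, no Fréchet derivatives, no Lipschitz estimate for a Jacobian and no Newton convergence theorem. Beyond calculus, we use only Banach's fixed point theorem and a Sobolev embedding.

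Several ingredients are known. The pointwise inversion of the optimality condition, and the estimate for its dependence on $\mu$, go back to [10, 5]. The monotone equation behind Lemma 2.2 and its residual bound appear in work on semismooth Newton methods [2], [7, Lemma 5.5]. The inequalities of Lemma 3.1 are one-dimensional relatives of the self-concordance estimates in [3]. Our contribution is to combine these tools with the proximity measure (3.2), so that convergence follows from a short induction.

Section 2 constructs the central path. Section 3 analyzes one iteration and proves the main result, Theorem 3.3, under Assumption 2.1 and a condition on the starting point. The last subsection is not needed for that proof. It shows that strict complementarity allows reduction factors that tend to zero.

**Notation.** We write $\|v\|_\infty$ for the norm of $L^\infty(U)$ and set $\|v\|:=|U|^{-1/2}\|v\|_{L^2(U)}$, so that $\|v\|\le\|v\|_\infty$. Pointwise statements hold almost everywhere in $U$, and the argument $x\in U$ is suppressed. We put

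$$
d(u):=\min\{u-u_a,\;u_b-u\},\qquad r_\mu:=\sqrt{\mu/\nu}.
$$

A measurable function $u$ is called *interior* if $d(u)>0$ a.e. No uniform lower bound is required.

## 2 Barrier problem and central path

Let $S:=A^{-1}B:L^2(U)\to L^2(\Omega)$. Its adjoint is $S^*=B^*A^{-*}$.

**Assumption 2.1.** The operator $S^*$ is bounded from $L^2(\Omega)$ to $L^\infty(U)$.

This follows from [8, Assumption 3.2], which requires $A^{-*}\in\mathcal L(L^2(\Omega),H^{1+\delta}(\Omega))$ for some $\delta>0$. Indeed, $H^{1+\delta}(\Omega)$ embeds continuously into $C(\bar\Omega)$ on a bounded Lipschitz domain in the plane [1, Section 1.4.4]. Distributed and boundary controls are both covered.

Assumption 2.1 is in force from now on. We define

$$
p(u):=S^*(y_d-Su),\qquad \kappa:=|U|^{1/2}\,\|S^*\|_{L^2\to L^\infty}\|S\|_{L^2\to L^2},\qquad K:=1+\frac\kappa\nu .
$$

The following lemma contains everything we need to know about the state equation.

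**Lemma 2.2.** *Let $\psi:U\times\mathbb R\to\mathbb R$ be measurable in $x$, with $\psi(\cdot,0)\in L^2(U)$. Let $\psi$ be nondecreasing and Lipschitz continuous in its second argument, uniformly in $x$. Then $w=\psi(p(w))$ has exactly one solution $w\in L^2(U)$, and*

$$
\|p(w)-p(v)\|_\infty\le\kappa\,\|v-\psi(p(v))\|\qquad\text{for all }v\in L^2(U). \tag{2.1}
$$

*Proof.* The map $G(y):=y-S\psi(S^*(y_d-y))$ is Lipschitz continuous on $L^2(\Omega)$, say with constant $L\ge1$. Since $\psi$ is nondecreasing,

$$
(G(y)-G(y'),\,y-y')_{L^2(\Omega)}\ge\|y-y'\|_{L^2(\Omega)}^2 .
$$

Hence $y\mapsto y-L^{-2}G(y)$ is a contraction with constant $(1-L^{-2})^{1/2}$, and $G$ has exactly one zero. Solutions $w$ correspond to zeros $y$ through $y=Sw$ and $w=\psi(S^*(y_d-y))$.

The displayed inequality with $y=Sv$ and $y'=Sw$ gives

$$
\|S(v-w)\|_{L^2(\Omega)}\le\|G(Sv)\|_{L^2(\Omega)}=\|S(v-\psi(p(v)))\|_{L^2(\Omega)} .
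$$

As $p(w)-p(v)=S^*S(v-w)$, we obtain (2.1). ∎

For $\mu>0$, the barrier problem is to minimize

$$
J_\mu(u):=\frac12\|Su-y_d\|^2_{L^2(\Omega)}+\frac\nu2\|u\|^2_{L^2(U)}+\mu\int_U l(u),\qquad l(u):=-\ln(u-u_a)-\ln(u_b-u),
$$

over all interior $u$. Its optimality condition is

$$
F_\mu(u):=\beta_\mu(u)-p(u)=0,\qquad \beta_\mu(u):=\nu u+\mu l'(u)=\nu u-\frac{\mu}{u-u_a}+\frac{\mu}{u_b-u}.
$$

The larger of $u-u_a$ and $u_b-u$ is at least $\vartheta/2$. Thus every interior $u$ satisfies

$$
|l'(u)|\le\frac1{d(u)}\le|l'(u)|+\frac2\vartheta,\qquad \beta_\mu'(u)\ge\nu+\frac{\mu}{d(u)^2}. \tag{2.2}
$$

At each point of $U$, the function $\beta_\mu$ is an increasing bijection from $(u_a,u_b)$ onto $\mathbb R$. We denote its inverse by $\varphi_\mu$. It depends smoothly on $\mu$, $u_a$, $u_b$ and its argument, so it is measurable in $x$. Implicit differentiation and (2.2) give, with $u=\varphi_\mu(t)$,

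$$
0<\varphi_\mu'(t)\le\frac1\nu,\qquad
|\partial_\mu\varphi_\mu(t)|=\frac{|l'(u)|}{\beta_\mu'(u)}\le\frac1{\nu d(u)+\mu/d(u)}\le\frac1{2\sqrt{\nu\mu}}=\partial_\mu r_\mu .
$$

Consequently,

$$
|\varphi_\mu(t)-\varphi_\eta(s)|\le\frac{|t-s|}{\nu}+|r_\mu-r_\eta|. \tag{2.3}
$$

**Theorem 2.3.** *For each $\mu>0$, the equation $F_\mu(u)=0$ has exactly one interior solution $u_\mu$, and $u_\mu$ is the unique minimizer of $J_\mu$. For all $\mu,\eta>0$,*

$$
\|p(u_\mu)-p(u_\eta)\|_\infty\le\kappa|r_\mu-r_\eta|,\qquad \|u_\mu-u_\eta\|_\infty\le K|r_\mu-r_\eta|. \tag{2.4}
$$

*The limit $u^*=\lim_{\mu\searrow0}u_\mu$ exists in $L^\infty(U)$ and is the optimal control of $(P)$. Moreover, with $M:=\sup_{u\in U_{ad}}\|p(u)-\nu u\|_\infty<\infty$,*

$$
\|1/d(u_\mu)\|_\infty\le M/\mu+2/\vartheta. \tag{2.5}
$$

*Proof.* The equation is equivalent to $u=\varphi_\mu(p(u))$, so Lemma 2.2 gives existence and uniqueness. Take $\psi=\varphi_\mu$ and $v=u_\eta=\varphi_\eta(p(u_\eta))$ in (2.1). By (2.3), this yields the first bound in (2.4). A second application of (2.3) yields the other one, and hence the existence of $u^*$. Estimate (2.5) follows from (2.2) and $\mu l'(u_\mu)=p(u_\mu)-\nu u_\mu$.

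In particular, $l(u_\mu)$ and $l'(u_\mu)$ are bounded. Convexity of $l$ and $F_\mu(u_\mu)=0$ then give $J_\mu(u)-J_\mu(u_\mu)\ge\frac\nu2\|u-u_\mu\|^2_{L^2(U)}$ for interior $u$. Finally, every $u\in U_{ad}$ satisfies

$$
(p(u_\mu)-\nu u_\mu)(u-u_\mu)=\mu\,\frac{u_\mu-u}{u_\mu-u_a}+\mu\,\frac{u-u_\mu}{u_b-u_\mu}\le2\mu .
$$

Letting $\mu\searrow0$ gives the variational inequality that characterizes the solution of $(P)$. ∎

By (2.4), the central path $\mu\mapsto u_\mu$ is Hölder continuous in $L^\infty(U)$ with exponent $1/2$ and constant $L_c:=K/\sqrt\nu$.

## 3 The short step method

### 3.1 The algorithm

The method of [8] reads as follows in our notation.

**Algorithm 1.** Choose $\mu_0>0$ and an interior $u_0$. For $k=0,1,2,\dots$:

1. Find $\delta u_k\in L^2(U)$ such that
$$
\big(\beta'_{\mu_k}(u_k)+S^*S\big)\,\delta u_k=-F_{\mu_k}(u_k)\quad\text{a.e. in }U. \tag{3.1}
$$
2. Smooth the Newton iterate: $u_{k+1}:=\varphi_{\mu_k}\big(p(u_k+\delta u_k)\big)$.
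3. Choose $\sigma_k\in(0,1)$ and put $\mu_{k+1}:=\sigma_k\mu_k$.

Step 2 is the operator $z_u$ of [8, Definition 3.3]. The formula printed there omits the minus sign in front of the adjoint state. We use the sign dictated by the optimality system, for which $z_u(u_\mu)=u_\mu$, as required in [8, Lemma 3.4].

We measure the distance of an interior $u$ to the central path by

$$
e_\mu(u):=\frac1{r_\mu}\left\|\frac{(u-u_\mu)^2}{d(u_\mu)}\right\|. \tag{3.2}
$$

This quantity is finite by (2.5).

### 3.2 Well posedness and the error after one step

The first inequality below shows that (3.2) bounds the linearization error. The second one leads from a residual back to (3.2).

**Lemma 3.1.** *Let $\mu>0$ and let $u,v$ be interior. Put $h:=|u-v|$ and $\ell:=\min\{d(v),r_\mu\}$. Then, pointwise,*

$$
\left|v-u-\frac{\beta_\mu(v)-\beta_\mu(u)}{\beta_\mu'(u)}\right|\le\frac{h^2}{d(v)}, \tag{3.3}
$$

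$$
\frac{h}{\ell+h}\le\frac\ell\mu\,|\beta_\mu(v)-\beta_\mu(u)|. \tag{3.4}
$$

*Proof.* We have $\beta_\mu(v)-\beta_\mu(u)=m\,(v-u)$ with the secant slope

$$
m=\nu+\frac{\mu}{(u-u_a)(v-u_a)}+\frac{\mu}{(u_b-u)(u_b-v)} .
$$

Subtracting it from the tangent slope gives

$$
\beta_\mu'(u)-m=\frac{\mu}{(u-u_a)^2}\,\frac{v-u}{v-u_a}-\frac{\mu}{(u_b-u)^2}\,\frac{v-u}{u_b-v}.
$$

Therefore $|\beta'_\mu(u)-m|\le\beta'_\mu(u)\,h/d(v)$, which proves (3.3).

For (3.4) it suffices to show $m\ge\mu/(\ell(\ell+h))$. If $\ell=r_\mu$, this follows from $m\ge\nu=\mu/\ell^2$. If $\ell=d(v)$, then $v$ has distance $\ell$ from one of the bounds, and $u$ has distance at most $\ell+h$ from the same bound. The corresponding term of $m$ gives the claim. ∎

**Lemma 3.2.** *Let $\mu_k=\mu>0$ and let $u_k$ be interior. Then (3.1) has exactly one solution in $L^2(U)$. The new iterate is interior, with $1/d(u_{k+1})\in L^\infty(U)$, and*

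$$
\|\beta_\mu(u_{k+1})-\beta_\mu(u_\mu)\|_\infty\le\kappa\,r_\mu\,e_\mu(u_k). \tag{3.5}
$$

*Proof.* In terms of $w=u_k+\delta u_k$, equation (3.1) reads $w=\psi(p(w))$ with

$$
\psi(t):=u_k+\frac{t-\beta_\mu(u_k)}{\beta_\mu'(u_k)} .
$$

By (2.2), the slope of $\psi$ lies in $(0,1/\nu]$ and $|\psi(0)|\le|u_k|+d(u_k)$. So Lemma 2.2 applies, and $w$ exists and is unique. Since $p(u_\mu)=\beta_\mu(u_\mu)$, inequality (3.3) gives

$$
|u_\mu-\psi(p(u_\mu))|\le\frac{(u_k-u_\mu)^2}{d(u_\mu)} .
$$

Step 2 of the algorithm means $\beta_\mu(u_{k+1})=p(w)$. Hence (3.5) is (2.1) with $v=u_\mu$. Finally, $\mu l'(u_{k+1})=p(w)-\nu u_{k+1}$ is bounded, and so is $1/d(u_{k+1})$ by (2.2). ∎

### 3.3 Linear convergence

**Theorem 3.3.** *Let Assumption 2.1 hold. Put*

$$
\varepsilon:=\frac1{8K^2},\qquad \sigma_{min}:=1-\varepsilon,\qquad C:=\frac1{8K\sqrt\nu},
$$

*and fix $\sigma_{max}\in[\sigma_{min},1)$. Let $\mu_0>0$, and let $u_0$ be interior with $e_{\mu_0}(u_0)\le\varepsilon$. Then Algorithm 1 is well defined for every choice of $\sigma_k\in[\sigma_{min},\sigma_{max}]$, and for all $k\ge1$*

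$$
\|u_k-u_{\mu_{k-1}}\|_\infty\le C\sqrt{\mu_{k-1}}, \tag{3.6}
$$

$$
\|u_k-u^*\|_\infty\le(C+L_c)\sqrt{\mu_{k-1}}. \tag{3.7}
$$

*The condition $e_{\mu_0}(u_0)\le\varepsilon$ holds in each of the following cases.*

(i) *The parameter $\mu_0>0$ is arbitrary and $\|u_0-u_{\mu_0}\|\le\rho\sqrt{\mu_0}$, where $\rho>0$ depends only on $\mu_0$ and the data.*

(ii) *The interior control $u_0$ is arbitrary and $\mu_0$ exceeds a threshold that depends only on the data.*

*Proof.* The iterates exist by Lemma 3.2. We show by induction that $e_{\mu_k}(u_k)\le\varepsilon$. Assume this for some $k$, and abbreviate

$$
\mu=\mu_k,\quad \sigma=\sigma_k,\quad \eta=\sigma\mu,\quad r=r_\mu,\quad u=u_{k+1},\quad v=u_\eta .
$$

Let $h$ and $\ell$ be as in Lemma 3.1. From (3.5) and $\beta_\mu'\ge\nu$ we get

$$
\|u-u_\mu\|_\infty\le K\varepsilon r=C\sqrt\mu. \tag{3.8}
$$

This is (3.6) for the index $k+1$. Estimate (3.7) follows because $\|u_\mu-u^*\|_\infty\le L_c\sqrt\mu$ by (2.4).

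Next we compare $u$ with the new point $v$ on the central path. Since $\beta_\mu(v)=p(v)+(\mu-\eta)l'(v)$,

$$
\beta_\mu(u)-\beta_\mu(v)=\big[\beta_\mu(u)-\beta_\mu(u_\mu)\big]+\big[p(u_\mu)-p(v)\big]-(1-\sigma)\mu\,l'(v).
$$

We bound the three terms by (3.5), (2.4) and (2.2). Using $r_\mu-r_\eta\le(1-\sigma)r$ and $\kappa r=(K-1)\mu/r$, we find

$$
|\beta_\mu(u)-\beta_\mu(v)|\le(K-1)(\varepsilon+1-\sigma)\,\frac\mu r+(1-\sigma)\,\frac{\mu}{d(v)}. \tag{3.9}
$$

As $1-\sigma\le\varepsilon$, the right-hand side is at most $2K\varepsilon\mu/\ell=\mu/(4K\ell)$. Then (3.4) gives $h/(\ell+h)\le1/(4K)$, and hence $h\le\ell/(3K)$. Because $\ell^2\le d(v)\,r$ and $\sqrt\sigma\ge\sqrt{7/8}\ge8/9$, we conclude that

$$
e_\eta(u)=\frac1{\sqrt\sigma\,r}\left\|\frac{h^2}{d(v)}\right\|\le\frac1{9K^2\sqrt\sigma}\le\varepsilon .
$$

This completes the induction.

It remains to check the starting condition. By (2.5),

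$$
e_{\mu_0}(u_0)\le\sqrt\nu\,\Big(\frac M{\mu_0}+\frac2\vartheta\Big)\,\|u_b-u_a\|_\infty\,\frac{\|u_0-u_{\mu_0}\|}{\sqrt{\mu_0}} .
$$

This proves (i). It also proves (ii), since $\|u_0-u_{\mu_0}\|\le\|u_b-u_a\|_\infty$. ∎

**Remark 3.4.** Theorem 3.3 contains [8, Theorem 3.6], with $\sigma_{min,k}\equiv\sigma_{min}$ and without strict complementarity.

- The estimates in $L^q(U)$, $2\le q\le\infty$, follow on multiplying the constants by $|U|^{1/q}$. For $k\ge1$, the reciprocal distances of $u_k$ to both bounds belong to $L^q(U)$ by Lemma 3.2.
- The starting point is specified in [8] only in the proof, which takes $u_0=(u_a+u_b)/2$ and $\mu_0$ large. This is covered by (ii). For a prescribed $\mu_0$, case (i) covers starting points close to the central path in any $L^q(U)$, and $\rho$ may be decreased below any given $\rho_0$.
- The parameter of $u_\mu$ in [8, (3.12)] carries no index. By (2.4), estimate (3.6) holds for every $u_\mu$ with $0<\mu\le\mu_{k-1}$ if $C$ is replaced by $C+L_c$.

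### 3.4 Faster reduction under strict complementarity

In [6, 5], non-degeneracy of the solution leads to superlinear convergence. This is not asserted in [8, Theorem 3.6], but it also follows from (3.9). We say that *strict complementarity* holds if $p(u^*)\ne\nu u^*$ a.e. on the active set $\{d(u^*)=0\}$. Define

$$
\omega(\mu):=\sup_{0<\eta\le\mu}\left\|\min\left\{\frac{d(u_\eta)}{r_\eta},\frac{r_\eta}{d(u_\eta)}\right\}\right\|\in(0,1].
$$

**Corollary 3.5.** *Theorem 3.3 remains true for all $\sigma_k\in[\sigma_{min,k},\sigma_{max}]$, where*

$$
\sigma_{min,k}:=\min\{\sigma_{min},\;8K^2\omega(\mu_k)^{1/3}\}.
$$

*Under strict complementarity, $\sigma_{min,k}\to0$. In that case the choice $\sigma_k=\sigma_{min,k}$ gives r-superlinear convergence in $L^\infty(U)$.*

*Proof.* Only the induction step for $8K^2\omega(\mu)^{1/3}\le\sigma<1$ is new. We keep the previous notation and write $d=d(v)$. Estimates (3.8) and (3.9) hold for every $\sigma\in(0,1)$. From (3.8) and (2.4) we get $h\le2Kr$.

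Where $d\le\sigma r/(4K)$, we have $\ell=d$, and (3.4) and (3.9) give

$$
\frac h{d+h}\le\frac{2Kd}r+1-\sigma\le1-\frac\sigma2,
$$

so that $h\le2d/\sigma$. Elsewhere, $h\le2Kr\le8K^2d/\sigma$. Thus $h\le8K^2\sigma^{-1}\min\{d,r\}$ in both cases. With $r^2=r_\eta^2/\sigma$, this yields

$$
e_\eta(u)\le64K^4\sigma^{-3}\omega(\mu)\le\varepsilon .
$$

Now assume strict complementarity, and let $\eta\searrow0$ along a sequence. Where $d(u^*)>0$, we have $r_\eta/d(u_\eta)\to0$. At almost every other point, (2.2) gives

$$
\frac{\eta}{d(u_\eta)}\ge|p(u_\eta)-\nu u_\eta|\to|p(u^*)-\nu u^*|>0,
$$

and hence $d(u_\eta)/r_\eta\to0$. By dominated convergence, $\omega(\mu)\to0$ as $\mu\searrow0$. Since $\mu_k\le\sigma_{max}^k\mu_0$, it follows that $\sigma_{min,k}\to0$. The last assertion is then a consequence of (3.7). ∎
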